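# Computational Complexity of Expectation-Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation-maximization (EM) is known to reach an approximate fixed point at an $O(1/t)$ rate. We ask whether EM, or any other algorithm, can do fundamentally better on simple models, and give a negative answer for a mixture of two Gaussians. First, the $O(1/t)$ bound is tight up to a constant factor on a dataset of only $O(\log^2 t)$ points. Second, finding an approximate fixed point that is as likely as a given initialization is PLS-complete. Thus no variant of EM runs in time polynomial in the input size and $\log(1/\epsilon)$, unless every problem in PLS can be solved in polynomial time. Third, predicting the clustering found by randomly initialized EM is PSPACE-hard. The last two results follow from a universality theorem: on suitable data, EM for two Gaussians simulates gradient descent on any trigonometric polynomial whose terms involve a bounded number of variables.

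## 1 Introduction

Expectation-maximization (EM) [1] is the standard method for fitting models with latent variables. Kumar and Schmidt [2] showed that if its surrogates are strongly convex, then one of its first $t$ steps has squared length $O(1/t)$. They asked whether stronger results hold for well-behaved models such as mixtures of exponential families, and proposed looking for faster variants of EM. Both questions are about how hard the task performed by EM really is. We study them for the symmetric mixture of two Gaussians.

Kunstner et al. [3] extend the $O(1/t)$ rate to exponential families, measuring steps in KL divergence. For two Gaussians, much faster rates are known when the data come from the model [4, 5, 6]. Negative results for mixtures mostly concern reaching the global optimum or the true parameters [7, 8, 9], which is more than the rate in [2] promises. For general smooth functions the $O(1/t)$ rate is optimal in an oracle model [10], but those hard functions are not likelihoods. On the computational side, finding a KKT point on a box is CLS-complete [11], and Hollender and Zampetakis [12] show that finding an unconstrained stationary point is PLS-complete when the objective is given by an arbitrary program. The $k$-means method can take exponential time [13], and Roughgarden and Wang [14] show that computing its output is PSPACE-complete. Both of these constructions use a growing number of clusters. Symmetric Hopfield networks can also simulate general computations [15], using weight matrices that need not be Gram matrices of data.

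Our main contribution is to determine the complexity of the problem that EM solves: it is PLS-complete with just two components and known covariance. To our knowledge, this is the first such classification for EM. The rest of the paper is organized as follows. We first describe the model and view EM as a local search algorithm. We then prove an unconditional lower bound that matches [2], followed by the universality theorem. From that theorem we derive PLS-completeness, and PSPACE-hardness under random initialization. Finally, we discuss what the results mean for faster variants of EM.

## 2 Mixtures of two Gaussians

Given $x_1,\dots,x_n\in\mathbb R^d$, we fit $\frac12N(\lambda,I)+\frac12N(-\lambda,I)$. Up to a constant, the average negative log-likelihood (NLL) is

$$f(\lambda)=\tfrac12\|\lambda\|^2-\frac1n\sum_i\log\cosh\langle x_i,\lambda\rangle,$$

and the EM iteration is

$$\lambda^{k+1}=\frac1n\sum_i x_i\tanh\langle x_i,\lambda^k\rangle=\lambda^k-\nabla f(\lambda^k).$$

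The point $x_i$ is assigned to the component given by the sign of $\langle x_i,\lambda\rangle$.

The EM surrogate is $f(\lambda^k)+\langle\nabla f(\lambda^k),\lambda-\lambda^k\rangle+\frac12\|\lambda-\lambda^k\|^2$, which majorizes $f$. Hence $f\le f(\lambda^k)$ on the segment from $\lambda^k$ to $\lambda^{k+1}$, and with $f^*=\min f$,

$$\sum_{k=1}^t\|\lambda^k-\lambda^{k-1}\|^2\le 2\,(f(\lambda^0)-f^*).\tag{1}$$

Dividing by $t$ gives the rate of [2].

It is convenient to rescale. Given points $\xi_i$ and an integer $M$, let

$$F(z)=\tfrac12\|z\|^2-\frac1M\sum_i\log\cosh\langle \xi_i,z\rangle,\qquad T(z)=z-\nabla F(z).\tag{2}$$

If there are $n=s^2M$ points, put $x_i=s\xi_i$ and $\lambda=z/s$. Then $f(\lambda)=F(z)/s^2$, and EM is the iteration of $T$. Adding points at the origin does not change $F$, so we can make $s$ an integer when we need rational data.

### 2.1 EM as a local search algorithm

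An instance of LocalSearch consists of Boolean circuits $S:\{\pm1\}^m\to\{\pm1\}^m$ and $\mathrm{val}:\{\pm1\}^m\to\mathbb N$. For every $u$, either $S(u)=u$ or $\mathrm{val}(S(u))>\mathrm{val}(u)$. The task is to find a fixed point of $S$. A search problem is *PLS-complete* if it reduces to and from LocalSearch in polynomial time [16]. We write $S^\infty(u)$ for the fixed point reached by iterating $S$ from $u$.

**Definition (EM problem).** Given rational data, a rational $\lambda^0$, and $\epsilon\in(0,1)$ written in binary, find a rational $\lambda$ such that

- $f(\lambda)\le f(\lambda^0)+\epsilon$, and
- the EM step from $\lambda$ has length at most $\epsilon$.

By (1), EM reaches such a point within $1+2(f(\lambda^0)-f^*)/\epsilon^2$ iterations. An algorithm for this problem need not follow EM or find the same point. The first condition is needed because $\lambda=0$ is always a fixed point.

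### 2.2 Rings of data points

We identify $\mathbb R^2$ with $\mathbb C$, keep the real inner product, and write $z_j=r_je^{i\phi_j}$. The letters $c,C$ denote positive constants that may change from line to line.

The *ring* in coordinate $j$ consists of the $M$ points whose $j$th coordinate is $2e^{i\alpha}$, for $\alpha\in\frac{2\pi}M\mathbb Z$, and whose other coordinates are zero. With $\alpha$ uniform on the circle, let

$$\psi(r)=\mathbb E\log\cosh(2r\cos\alpha),\qquad R(r)=\tfrac12r^2-\psi(r).$$

On $[0,\infty)$ the function $\psi''$ decreases strictly from $2$ towards $0$, while $\psi'(0)=0$ and $\psi'<2$. So $\psi'$ has a unique positive fixed point $r_*<2$, and

$$\psi''(r_*)<1,\qquad R(r)\ge R(r_*)+c(r-r_*)^2\quad\text{for } r\ge0.\tag{3}$$

We also need a quadrature fact. For $z,w$ in a fixed bounded subset of $\mathbb C$, consider

$$\alpha\mapsto\log\cosh\big(\langle z,e^{i\alpha}\rangle+\langle w,e^{3i\alpha}\rangle\big).$$

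This function and its gradient in $(z,w)$ are bounded and analytic on a fixed strip around the real axis. Their averages over $M$ equally spaced angles therefore differ from their expectations by at most $Ce^{-cM}$ [17]. In particular, a ring together with the term $\frac12|z_j|^2$ contributes $R(r_j)$ to $F$, up to an exponentially small error in $C^1$ on bounded sets.

## 3 Results

We begin with the convergence rate. Informally, rings make each coordinate a wheel that turns almost without friction. Further data points connect the wheels like gears, so that the first wheel can turn only if the last one turns exponentially many times. The same principle underlies Nesterov's Chebyshev–Rosenbrock function [18].

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $t\ge2$ there are $n=O(\log^2t)$ points of norm at most $2\sqrt d$ in dimension $d=O(\log t)$, and an initialization $\lambda^0$, such that*

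$$\min_{k\in\{1,\dots,t\}}\|\lambda^k-\lambda^{k-1}\|^2\ \ge\ \frac{c}{dt}\ \ge\ c\,\frac{f(\lambda^0)-f^*}{t}.$$

*Proof.* Let $m=\lceil\log_9t\rceil$ and use coordinates $z_0,\dots,z_m\in\mathbb C$, so that $d=2m+2$. We will choose small absolute constants $\sigma,\delta,\kappa$, in that order. The points $\xi_i$ are:

- a ring in each coordinate;
- for each $j<m$, the $M$ points $\sigma(e^{i\alpha},e^{3i\alpha})$ in coordinates $(j,j+1)$, for $\alpha\in\frac{2\pi}M\mathbb Z$;
- $M$ copies of the point $\kappa$ in coordinate $0$.

There are $dM$ points, so $s=\sqrt d$. The map $T$ takes values in the convex set $\mathcal B=\{z:\max_jr_j\le3\}$. On $\mathcal B$,

$$F=F_0-\log\cosh(\kappa\operatorname{Re}z_0)+E,\qquad F_0=\sum_{j=0}^mR(r_j)-\sum_{j<m}K(z_j,z_{j+1}),$$

where $K(z,w)=\mathbb E\log\cosh\big(\sigma\langle z,e^{i\alpha}\rangle+\sigma\langle w,e^{3i\alpha}\rangle\big)$ and $\|E\|_{C^1}\le Cme^{-cM}$. Choose $M=O(m)$ so that $\|E\|_{C^1}\le\kappa^33^{-m}$.

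Both $F$ and $F_0$ are coercive, and the stationarity equations put their minimizers in $\mathcal B$. The function $F_0$ is invariant under the rotations $z_j\mapsto e^{i3^j\theta}z_j$.

*Sublevel sets.* Let $\omega_j=\phi_{j+1}-3\phi_j$. We claim that every $z\in\mathcal B$ with $F_0(z)\le\min F_0+\delta$ satisfies

$$r_j\ge r_*/2\quad\text{and}\quad \operatorname{dist}(\omega_j,\pi+2\pi\mathbb Z)\le1/8\qquad\text{for all }j.\tag{4}$$

On $\mathcal B$ we have $0\le K\le18\sigma^2$. By (3), resetting one radius $r_j$ to $r_*$ lowers $F_0$ by at least $c(r_j-r_*)^2-36\sigma^2$. This is at most $\delta$, which gives the first inequality when $\sigma$ and $\delta$ are small.

For the second, the expansion $\log\cosh v=v^2/2-v^4/12+O(v^6)$ gives

$$-K(z_j,z_{j+1})=(\text{a function of }r_j,r_{j+1})+\frac{\sigma^4}{24}r_j^3r_{j+1}\cos\omega_j+O(\sigma^6).$$

Rotating every $z_l$ with $l>j$ by the angle $3^{l-j-1}\theta$ changes only this term of $F_0$. Using such a rotation to reset $\omega_j$ to $\pi$ lowers $F_0$ by at least $c\sigma^4(1+\cos\omega_j)-C\sigma^6$. Taking $\sigma$ and then $\delta$ small proves (4).

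*The first wheel turns slowly.* Start at a minimizer $z^0$ of $F_0$, rotated so that $\phi_0=\pi/4$. On $\mathcal B$ we have $0\le\log\cosh(\kappa\operatorname{Re}z_0)\le9\kappa^2/2$. So, for small $\kappa$,

$$F(z^0)-\min F\le5\kappa^2.$$

Similarly, $F_0\le\min F_0+5\kappa^2\le\min F_0+\delta$ along the polygonal path through the iterates. Thus (4) holds on the whole path. Lift the angles continuously along it. Each $\omega_j$ then changes by at most $1/4$.

By (1) and Cauchy–Schwarz, the first $t$ steps have total length at most $\kappa\sqrt{10t}\le\kappa\sqrt{10}\,3^m$. Since $r_m\ge r_*/2$, the angle $\phi_m$ changes by at most $3^m/8$ when $\kappa$ is small. The identity

$$\phi_0=3^{-m}\phi_m-\sum_{j<m}3^{-j-1}\omega_j$$

now shows that $|\phi_0-\pi/4|\le1/4$ during these steps.

*The steps stay large.* Let $w=(i3^jz_j)_j$, so that $\|w\|\le4\cdot3^m$. Invariance gives $\langle\nabla F_0,w\rangle=0$. During the first $t$ steps, $\operatorname{Re}z_0$ and $\operatorname{Im}z_0$ are at least a positive constant, so

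$$\langle\nabla F,w\rangle\ge\kappa\tanh(\kappa\operatorname{Re}z_0)\operatorname{Im}z_0-4\kappa^3\ge c\kappa^2.$$

Since $\kappa$ is an absolute constant and $9^m<9t$, this gives $\|\nabla F\|^2\ge c/t$. Rescaling divides squared steps by $d$ and gives $f(\lambda^0)-f^*\le5\kappa^2/d\le1/d$. □

Next we show that the wheels can be coupled in an essentially arbitrary way. A trigonometric polynomial

$$W(y)=\sum_k\operatorname{Re}\big(c_ke^{i\langle k,y\rangle}\big),\qquad y\in(\mathbb R/2\pi\mathbb Z)^N,$$

is *$q$-local* if each frequency $k$ has at most $q$ nonzero entries. As an input, its coefficients have rational real and imaginary parts written in binary, and its frequencies are written in unary. For $z\in\mathbb C^N$ with nonzero coordinates, put $y(z)=(2\phi_j)_j$. Let $\mathcal D=\{z:\max_jr_j\le300\}$.

**Theorem 2 (Universality).** *Fix $q$. Given a $q$-local $W$ and an integer $b$ in unary, we can compute in polynomial time integers $M$, $k_0\ge1$ and $p\ge b$ of polynomial magnitude, and at most $(N+1)M$ rational points of norm at most $3$ in $\mathbb C^N$, with the following properties. Let $F,T$ be as in (2) and let $\eta=2^{-p}$. Every coordinate of $T$ has modulus at most $3$ on $\mathbb C^N$, and there is a number $F_*$ such that:*

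*(a) If $z\in\mathcal D$ and $F(z)\le F_*+2^b\eta$, then $y=y(z)$ is defined and*

$$F(z)\ge F_*+\eta\big(W(y)-2^{-b}\big),\qquad\|\nabla F(z)\|\ge\eta\big(\|\nabla W(y)\|-2^{-b}\big).$$

*(b) Suppose $2\le|z^0_j|\le300$ for all $j$ and $\|z^{k+1}-T(z^k)\|\le\eta^2$ for all $k$. Put $y^k=y(z^k)$. Then $\|y^{k_0}-y^0\|\le2^{-b}$, and for all $k\ge k_0$,*

$$|F(z^k)-F_*-\eta W(y^k)|\le2^{-b}\eta,$$

$$y^{k+1}=y^k-\frac{4\eta}{r_*^2}\big(\nabla W(y^k)+e_k\big),\qquad\|e_k\|\le2^{-b}.$$

*Proof.* We may assume that $W$ has no constant term, since $F_*$ can absorb it. Let $L$ be the input size. We write $o(1)$ for a quantity bounded by $2^{\mathrm{poly}(L)}\mathrm{poly}(p)\,\eta^{c/L}$. A sufficiently large $p=\mathrm{poly}(L)$ makes all such quantities below smaller than $2^{-b}$ and than any required constant.

Put a ring in every coordinate. Take $M=\Theta(p)$ divisible by $4$ and large enough that the total quadrature error on $\mathcal D$ is at most $\eta^2$.

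For $l\in\mathbb Z^N$, let $z^l$ be the product of $z_j^{l_j}$ over $l_j>0$ and $\bar z_j^{|l_j|}$ over $l_j<0$. Define

$$P(z)=\sum_k\operatorname{Re}\big(c_k\,r_*^{-2\|k\|_1}z^{2k}\big).$$

Then $P(z)=W(y(z))$ when all radii equal $r_*$. We produce each term of $\eta P$ from a group of points near the origin.

*One term.* Fix $l=2k$, with support $J$ and degree $D=\|l\|_1\le2L$. Let $g$ be the greatest common divisor of the entries of $l$, let $Q=g(D^2+1)$, and define the finite group

$$\Gamma=\Big\{\alpha\in\big(\tfrac{2\pi}Q\mathbb Z/2\pi\mathbb Z\big)^J:\ \langle l,\alpha\rangle\equiv0 \pmod{2\pi}\Big\}.$$

It has at most $Q^q$ elements. The sum of $e^{-i\langle l',\alpha\rangle}$ over $\Gamma$ vanishes unless $l'\in\mathbb Zl+Q\mathbb Z^J$.

The only such $l'$ with $\|l'\|_1\le D$ are $0$ and $\pm l$. Indeed, each $l'_il_j-l'_jl_i$ is a multiple of $Q$ of size at most $D^2$, so it is zero. Hence $l'$ is an integer multiple of the primitive vector $l/g$. Its entries are divisible by $g$, so it is an integer multiple of $l$.

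Add the points $\xi(\alpha)=\sigma(e^{i\alpha_j})_{j\in J}$ for $\alpha\in\alpha^0+\Gamma$, with $\sigma$ and $\alpha^0$ still to be chosen. We have

$$\langle\xi(\alpha),z\rangle=\frac\sigma2\sum_{j\in J}\big(z_je^{-i\alpha_j}+\bar z_je^{i\alpha_j}\big).$$

Expand $\log\cosh v=\sum_\nu a_\nu v^\nu$ through degree $D$ and sum over $\alpha$. The surviving terms of frequency $0$ are polynomials in the $r_j^2$. The frequencies $\pm l$ first occur in degree $D$, and they contribute

$$-\frac{|\Gamma|}M\,2a_D\Big(\frac\sigma2\Big)^D\frac{D!}{\prod_j|l_j|!}\operatorname{Re}\big(e^{-i\langle l,\alpha^0\rangle}z^l\big)$$

to $F$. Since $D$ is even, $D!\,|a_D|$ is a tangent number, hence a positive integer. We can therefore choose $\sigma$ and $\alpha^0$ so that this expression equals the desired term of $\eta P$.

This choice gives $|\Gamma|\sigma^D/M\le2^{\mathrm{poly}(L)}\eta$, so $\sigma=o(1)$. On $\mathcal D$, the terms of frequency $0$ are $o(1)$ in $C^2$. The Taylor remainder has $C^1$ norm at most $(|\Gamma|/M)(C\sigma)^{D+2}=\eta\,o(1)$.

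*All terms.* For large $p$ the total number of added points is at most $M$. The number $r_*$ can be computed by quadrature and bisection, so all points can be rounded to accuracy $\eta^3$ in polynomial time. We leave the ring points $2$ and $2i$ exact. In each coordinate of $T$, the ring contributes at most $2+o(1)$ and the other points contribute $o(1)$. On $\mathcal D$,

$$F(z)=A(r)+\eta\big(P(z)+E(z)\big),\qquad A(r)=\sum_jR(r_j)+A_1(r),\tag{5}$$

where $\|A_1\|_{C^2}=o(1)$, $\|E\|_{C^1}=o(1)$ and $\|P\|_{C^2}\le2^{\mathrm{poly}(L)}$.

Let $\hat r$ minimize $A$ on $[0,300]^N$ and put $F_*=A(\hat r)$. By (3), $\hat r_j=r_*+o(1)$, so $\nabla A(\hat r)=0$.

*Part (a).* By (3) and (5), the hypothesis forces $r_j=r_*+o(1)$. Thus $P+E=W(y)+o(1)$, and $A\ge F_*$ gives the first inequality. The component of $\nabla F$ in the direction of increasing $\phi_j$ is

$$\frac\eta{r_j}\,\partial_{\phi_j}(P+E)=\frac{2\eta}{r_*}\big(\partial_jW(y)+o(1)\big).\tag{6}$$

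Since $r_*<2$, the second inequality follows.

*Part (b).* Choose a constant $r_0\in(0,r_*)$ with $\psi''(r_0)<1$. The map

$$r\mapsto r-\nabla A(r)=(\psi'(r_j))_j-\nabla A_1(r)$$

sends $[r_0,300]^N$ into its interior, with a constant margin. It fixes $\hat r$ and contracts the maximum norm by a factor $1-c$. By (5), the radii of $z^k$ follow this map with errors at most $2^{\mathrm{poly}(L)}\eta$, and the angles change by at most $2^{\mathrm{poly}(L)}\eta$ per step.

Hence there is $k_0=O(p)$ such that $\|y^{k_0}-y^0\|=o(1)$ and $\|r^k-\hat r\|\le2^{\mathrm{poly}(L)}\eta$ for all $k\ge k_0$. For these $k$ we have $A(r^k)-F_*\le2^{\mathrm{poly}(L)}\eta^2$, which gives the estimate on $F(z^k)$.

Finally, relative to the direction of $z_j^k$, the radial component of $z_j^{k+1}$ is $r_*+o(1)$. Its tangential component is the negative of (6), up to $\eta^2$. Twice the arctangent of the tangential component divided by the radial one is the stated change in $y_j$. □

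To use Theorem 2, we encode local search in a smooth function. Every approximate stationary point in the relevant sublevel set must encode a solution, including saddle points. We use a clock and two registers that take turns updating each other, a device from the simulation of machines by differential equations [19]. Here the clock has no external drive and is moved by the increase in $\mathrm{val}$.

**Lemma 3 (Encoding).** *Let $(S,\mathrm{val})$ be an instance of LocalSearch computed by a NAND circuit with $G$ wires, and let $u^0$ be an input. There are a smooth function $W$ of $N=2G+1$ angles with $\|W\|_{C^1}\le2^{O(G)}$, an explicit point $\bar y$, and a number $\gamma=2^{-O(G)}\le1/10$, such that the following hold with $\Omega=\{W\le2\}$.*

1. *We have $W(y)\le1/2$ whenever $\|y-\bar y\|_\infty\le1/5$.*
2. *If $y\in\Omega$ and $\|\nabla W(y)\|<\gamma$, then $u=(\operatorname{sign}\sin y_i)_{i\le m}$ is a fixed point of $S$. If $y$ is also in the connected component of $\Omega$ containing $\bar y$, then $u=S^\infty(u^0)$.*
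3. *A $4$-local trigonometric polynomial $\widetilde W$ with $\|W-\widetilde W\|_{C^1}\le\gamma/10$ can be computed in polynomial time.*

*Proof.* Let $e(x)=e^{-1/x}$ for $x>0$ and $e(x)=0$ otherwise, and put

$$\beta(x)=\frac{e(x-\frac14)}{e(x-\frac14)+e(\frac34-x)},\qquad\chi(x)=2\beta(x+\tfrac12)-1,\qquad\mathrm{wall}(x)=\beta(|x|-1).$$

The function $\beta$ is nondecreasing, equals $0$ for $x\le1/4$, and equals $1$ for $x\ge3/4$. The function $\chi$ has the sign of $x$ and equals $\pm1$ for $|x|\ge1/4$.

Number the wires in topological order, with the $m$ inputs first. The variables are two registers $v,w\in[-\pi,\pi]^G$, with $v$ first, and a clock angle that we rescale to $\tau\in\mathbb R/6\mathbb Z$. To make the formulas below periodic, we multiply each register coordinate $x$ and each $\chi(x)$ by $1-\beta(|x|-2)$, except inside $\mathrm{wall}$. This changes nothing on $[-2,2]$.

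For a gate with output wire $i$, let $\mathrm{gate}_i(v)\in[-1,1]$ be the multilinear extension of NAND, applied to the values of $\chi$ on its two input wires. For $i\le m$, let $t_i$ be $\chi$ of the wire of $v$ that carries the $i$th bit of $S$. For $i>m$, let $t_i=\mathrm{gate}_i(w)$. Define

$$\mathrm{Hold}(v)=\sum_i\big(1-\chi(v_i)^2\big)+\sum_{i>m}\big(\chi(v_i)-\mathrm{gate}_i(v)\big)^2,\qquad\mathrm{Load}=\sum_i(w_i-t_i)^2.$$

Let $\mathrm{Val}(v)\in[0,2^G]$ be the number obtained by using $(1+\chi(v_i))/2$ as the binary digits on the output wires of $\mathrm{val}$. For $\tau\in[0,3]$, put

$$\begin{aligned}
U={}&\sum_i\big(\mathrm{wall}(v_i)+\mathrm{wall}(w_i)\big)+\big(1-\beta(\tau-2)\big)\big(\mathrm{Hold}(v)+\beta(\tau)^2\,\mathrm{Load}\big)\\
&+\beta(\tau-1)\,\mathrm{Hold}(w),\\
V={}&-\mathrm{Val}(v)-\beta(\tau-1)\big(\mathrm{Val}(w)-\mathrm{Val}(v)-\tfrac12\big)-\tau/6.
\end{aligned}$$

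For $\tau\in[3,6]$, use the same formulas at $\tau-3$ with the registers exchanged. The two halves join smoothly. Let $W=V+BU$ with $B=400\cdot4^G$.

Let $\bar y$ have $\tau=0$, $w=0$, and $v$ equal to the wire values on input $u^0$. We have $U=0$ within distance $1/5$ of $\bar y$ in the maximum norm, and $V\le1/2$ everywhere. This proves the first claim.

*Contents of the registers.* On $\Omega$ we have $U\le\delta:=2^{-G}/100$. In particular, all register coordinates lie in $(-2,2)$.

If $\mathrm{Hold}(v)\le\delta$, then each $\chi(v_i)$ is within $\delta$ of $\pm1$. These signs form a correct evaluation of the circuit on some input $u$, since an incorrect gate would contribute at least $(2-3\delta)^2$. We say that $v$ *holds* $u$. In this case $|\mathrm{Val}(v)-\mathrm{val}(u)|\le1/100$.

If also $\mathrm{Load}\le\delta$, then induction over the wires shows that each $w_i$ is within $1/10+\delta$ of its correct value on input $S(u)$. So $\chi(w_i)$ equals that value, and

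$$\mathrm{Hold}(w)=0,\qquad\mathrm{Val}(w)=\mathrm{val}(S(u)).\tag{7}$$

By symmetry, it suffices to consider points of $\Omega$ with $\tau\in[0,3]$. The register $v$ holds an input when $\tau\in[0,2]$, and $w$ holds one when $\tau\in[2,3]$. Label each point by $S^\infty$ of that input. The two labels agree at $\tau=2$, where $w$ holds $S(u)$, and the labels also agree where the two halves join. The label is therefore locally constant on $\Omega$.

*Stationary points.* There are three phases.

For $\tau\in[2,3]$, we have $\partial_\tau U\le0$ and $\partial_\tau V=-1/6$. So $\partial_\tau W\le-1/6$.

For $\tau\in[1,2]$, equation (7) applies and gives $\partial_\tau U=0$. If $S(u)\ne u$, then $\mathrm{Val}(w)-\mathrm{Val}(v)>1/2$, and again $\partial_\tau W\le-1/6$.

For $\tau\in[0,1]$, the function $V$ does not depend on $w$. With $\rho_i=\beta(\tau)^2(w_i-t_i)$,

$$B^{-1}\partial_{w_i}W=\mathrm{wall}'(w_i)+2\rho_i-2\sum_{j>i}\rho_j\,\partial_{w_i}t_j.$$

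The first two terms never have opposite signs, because $|t_i|\le1$ and $\mathrm{wall}'$ vanishes on $[-1,1]$. Hence $|\rho_i|\le\|\nabla W\|+C\sum_{j>i}|\rho_j|$, and backward induction gives $|\rho_i|\le2^{O(G)}\|\nabla W\|$. Consequently,

$$\partial_\tau W=-\tfrac16+2B\beta'(\tau)\sum_i|\rho_i|^{1/2}|w_i-t_i|^{3/2}\le-\tfrac16+2^{O(G)}\|\nabla W\|^{1/2}.$$

This forces $\|\nabla W\|\ge2^{-O(G)}$.

For a suitable $\gamma$, the condition $\|\nabla W\|<\gamma$ can therefore hold only in the middle phase, with $S(u)=u$. Both registers then hold $u$. Since $\sin$ preserves signs on $(-2,2)$ and the label is locally constant, the second claim follows.

*Approximation.* The function $W$ is a sum of $O(G)$ terms. Each term is a coefficient of size $2^{O(G)}$ times one of finitely many fixed periodic functions of at most four angles. These functions are built from $e^{-1/x}$ and belong to the Gevrey class of order $2$, so their Fourier coefficients are $O(e^{-c\sqrt{\|k\|}})$. Trigonometric interpolation at $O(G^2)$ points per variable, followed by rounding the coefficients, proves the third claim. □

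**Theorem 4 (Complexity).** *The EM problem is PLS-complete. It remains so for data of norm $O(\sqrt d)$.*

*Proof.* We first reduce the EM problem to LocalSearch. Take a grid with exponentially small spacing in a cube centred at the origin that contains the data and $\lambda^0$. EM maps this cube into itself. Let $\tilde f$ approximate $f$ within $\epsilon^2/100$, using a fixed number of binary digits.

From a grid point $\lambda$, move to the rounded $\lambda^0$ or to the rounded EM update, whichever has smaller $\tilde f$, provided that this strictly lowers $\tilde f$. Choose the grid so that rounding errors are at most $\epsilon/2$ and rounding $\lambda^0$ changes $f$ by at most $\epsilon/2$. A fixed point then has $f(\lambda)\le f(\lambda^0)+\epsilon$. By the surrogate bound, the rounded update lowers $f$ by at least $\frac12\|\nabla f(\lambda)\|^2-\epsilon^2/8$. So a fixed point also has $\|\nabla f(\lambda)\|\le\epsilon$.

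For hardness, apply Lemma 3 with any $u^0$. Then apply Theorem 2 to $\widetilde W$ with $2^{-b}\le\gamma/10$. We may take $s=\lceil\sqrt{N+1}\rceil$, which gives the bound on the data.

Run $k_0$ iterations from $(2e^{i\bar y_j/2})_j$. The map $T$ has a polynomial Lipschitz constant, so polynomially many bits suffice to approximate the result to exponential accuracy. By Theorem 2(b) and Lemma 3(1), we obtain a rational $\bar z$ with $F(\bar z)\le F_*+\eta$. Set

$$\lambda^0=\bar z/s,\qquad\epsilon=\frac{\eta\gamma}{10s^2}.$$

Let $\lambda$ be any solution and put $z=s\lambda$. Then $F(z)\le F_*+1.1\eta$ and $\|z-T(z)\|=\|\nabla F(z)\|\le\eta\gamma/10$. The latter implies $z\in\mathcal D$. By Theorem 2(a), $y(z)\in\Omega$ and $\|\nabla W(y(z))\|\le3\gamma/10$.

The sign of $\sin y_i$ is the sign of $\operatorname{Re}z_i\operatorname{Im}z_i$. By Lemma 3(2), these signs for $i\le m$ form a fixed point of $S$. □

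The hardness does not depend on tying the means or fixing the weights.

**Corollary 5 (Free means and weights).** *The EM problem is PLS-hard for the model $\pi N(\mu_1,I)+(1-\pi)N(\mu_2,I)$, in which EM estimates $\pi$, $\mu_1$ and $\mu_2$.*

*Proof.* Take a hard instance from Theorem 4 and add the negative of every point, which does not change $f$. Let $H$ be a large integer of polynomial magnitude and put $\kappa=H^{-4}$. Multiply the data by $\kappa^{-1/2}$ and add a coordinate with unit vector $e_0$. Add equally many copies of $He_0$ and $-He_0$ until the old points form a fraction $\kappa$ of the data.

At symmetric parameters with means $\pm(\theta_0,\sqrt\kappa\lambda)$, the NLL is, up to a constant,

$$\tfrac12\theta_0^2-(1-\kappa)\log\cosh(H\theta_0)+\kappa f(\lambda).\tag{8}$$

Let the new tolerance be $\epsilon'$. Initialize at $\lambda^0$, with $\theta_0$ minimizing the first two terms to within $\epsilon'$. Such a $\theta_0$ can be found by bisection.

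We write $\Lambda$ for polynomial bounds that do not depend on $H$. Without the Gaussian normalizing constant, every point has nonnegative loss. Comparison with $\theta_0=H$ shows that the initial NLL is at most $\Lambda$. So in any solution, each of $\pm He_0$ is within $\Lambda$ of the mean of a component of weight at least $e^{-\Lambda}$. For large $H$ these are different components.

Put $\theta=(\mu_1-\mu_2)/2$ and $\bar\mu=(\mu_1+\mu_2)/2$. After relabelling, $\|\theta-He_0\|\le\Lambda$ and $\|\bar\mu\|\le\Lambda$. The difference between the two responsibilities for a point $x$ is $\tanh(\langle x,\theta\rangle+h)$, where

$$h=\tfrac12\log\frac\pi{1-\pi}-\langle\bar\mu,\theta\rangle,\qquad|h|\le\Lambda H.$$

Let $\varrho$ be the average of this difference over the data. By symmetry of the data, $\varrho=0$ when $h=0$. For $|h|\le\Lambda H$, its derivative in $h$ is at most $\kappa+\operatorname{sech}^2(H^2-2\Lambda H)\le2\kappa$. So $|\varrho|\le2\kappa|h|$.

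The M-step gives $\pi^+=(1+\varrho)/2$ and $\bar\mu^+=-\varrho\,\theta^+$. At a solution $\|\theta^+\|\le2H$, so

$$|h^+|=\big|\operatorname{artanh}\varrho+\varrho\|\theta^+\|^2\big|\le|h|/2.$$

A solution also has $|h^+-h|\le e^\Lambda H\epsilon'$. Hence $|h|$, $\|\bar\mu\|$ and $|\pi-\frac12|$ are at most $2^{\mathrm{poly}}\epsilon'$. It follows that $\theta$ solves the symmetric problem with tolerance $2^{\mathrm{poly}}\epsilon'$. By (8), for a suitable $\epsilon'=2^{-\mathrm{poly}}\epsilon$, its old coordinates divided by $\sqrt\kappa$ solve the original instance. □

Theorem 4 allows any approximate fixed point that is likely enough. Predicting the one that EM finds is PSPACE-hard, and this needs no control over the initialization.

**Theorem 6 (Random initialization).** *For every language in PSPACE, there is a polynomial-time algorithm that maps a word to a rational dataset, with polynomially bounded norms, having the following property. With probability at least $0.99$ over $\lambda^0\sim N(0,I)$, all sufficiently late EM iterates assign $x_1$ and $x_2$ to the same component if the word is in the language, and to different components otherwise.*

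*Proof.* Let $u$ encode a configuration of a polynomial-space machine that decides the language, together with a sufficiently long step counter. Its first bit is $+1$ exactly when the state is accepting. Let $\mathrm{val}$ be the counter. Let $S$ advance the machine and the counter, and let it fix strings that are halted, invalid, or have a full counter. For the initial configuration $u^0$, the first bit of $S^\infty(u^0)$ is the answer.

Apply Lemma 3, and then Theorem 2 to $\widetilde W$. Take $b=O(G)$ so large that $2^{-b}\le\gamma/10$ and $W$ varies by at most $1/10$ along any step with $k\ge k_0$ in Theorem 2(b). Let $x_1,x_2$ be the rescaled ring points $2$ and $2i$ in coordinate $1$. They are assigned to the same component when $\sin y_1>0$, and to different components when $\sin y_1<0$.

*Erasing the initialization.* Add two real coordinates $(a,h)$. Let $\zeta_j$ be a rational point within $1/100$ of $100e^{i\bar y_j/2}$. For a large integer $H$ of polynomial magnitude, add $M$ copies of each of

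$$(H^3,0,0),\qquad(1,H,\zeta),\qquad(1,-H,-\zeta).$$

We may now take $s=\lceil\sqrt{N+4}\rceil$, which does not depend on $H$. With $t_\pm=\tanh\big(a\pm(Hh+\langle\zeta,z\rangle)\big)$, the iteration becomes

$$a^+=H^3\tanh(H^3a)+t_++t_-,\qquad h^+=H(t_+-t_-),\qquad z^+=T(z)+(t_+-t_-)\zeta.$$

With probability at least $0.99$, the rescaled initialization has $|a^0|,|h^0|\ge10^{-3}$ and norm at most $20s\sqrt d$. On this event, for large $H$, we have $|Hh^0+\langle\zeta,z^0\rangle|\ge|a^0|+1$. So $1\le|t_+-t_-|\le2$ in the first step. Since the coordinates of $T$ have modulus at most $3$,

$$2\le|z^1_j|\le300,\qquad\|y(z^1)-\bar y\|_\infty\le1/10.$$

*Later steps.* By induction, for all $k\ge1$ we have $|a^k|\ge H^3/2$, $|h^k|\le2H$ and $z^k\in\mathcal D$. Thus $|Hh^k+\langle\zeta,z^k\rangle|\le3H^2$. In this region the full objective equals

$$F(z)+\tfrac12\big(|a|-H^3-2\big)^2+\tfrac12h^2+\text{constant},$$

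up to an error of $C^1$ norm at most $e^{-H}$. Choose $H$ so that $e^{-H}\le\eta^2$.

Theorem 2(b) then applies to the sequence starting at $z^1$. Write $y^k=y(z^k)$ and $k_1=k_0+1$. We get $\|y^{k_1}-\bar y\|_\infty\le1/5$, so $W(y^{k_1})\le1/2$.

For $k\ge2$, the two quadratic terms above sum to at most $\eta^4$. Since EM decreases the full objective, $F(z^k)\le F(z^{k_1})+3\eta^2$ for all $k\ge k_1$. By Theorem 2(b), $W(y^k)\le1$ for these $k$. By the choice of $b$, the path through the $y^k$ stays in the component of $\Omega$ containing $\bar y$.

Finally, (1) shows that the gradient of the full objective tends to zero. So $\|\nabla F(z^k)\|\le2\eta^2$ for all large $k$, and Theorem 2(a) gives $\|\nabla W(y^k)\|<\gamma$. By Lemma 3(2), the sign of $\sin y^k_1$ is the first bit of $S^\infty(u^0)$. □

## 4 Discussion

Theorem 1 settles the worst-case form of the question in [2] about mixtures of exponential families. Even for two Gaussians, the smallest squared step has no bound of the form $\mathrm{poly}(n,d)\,(f(\lambda^0)-f^*)/t^{1+\delta}$ with $\delta>0$. The dataset has to depend on $t$. For a fixed dataset, $f$ is analytic and coercive, so the iterates have finite length [20] and the smallest squared step is $o(1/t^2)$.

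Theorem 4 limits what accelerated, variance-reduced or second-order variants of EM can achieve. They may improve the power of $1/\epsilon$ or the cost of an iteration. However, a guarantee polynomial in the input size and $\log(1/\epsilon)$ would give a polynomial-time algorithm for every problem in PLS, randomized if the variant is randomized. This holds with full access to the data, and so does not depend on an oracle model.

Our results concern worst-case data. The instances in Theorem 4 use an exponentially small $\epsilon$, and some superpolynomial accuracy is unavoidable, since (1) solves the problem in polynomial time when $1/\epsilon$ and the norms are polynomially bounded. The constructions also place points with high precision, so they say nothing about randomly perturbed data or samples from the model. It would be interesting to know whether PLS-hardness persists when the covariances are estimated as well.
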